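# Anderson localization in the inner tail of the non-backtracking spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** The non-backtracking operator is used on sparse graphs because its leading eigenvectors do not localize. Numerical work of Saade, Krzakala and Zdeborová suggests, however, that its spectrum has an inner tail whose eigenvectors are localized. We establish localization near the unit circle, for every mean degree α > 1.

On the Poisson Galton–Watson tree, where the only disorder is the tree itself, we exhibit an open region of the plane with two properties. Almost surely on survival, it contains a dense set of eigenvalues with exponentially decaying eigenvectors. At each fixed point of it, the Green function almost surely decays exponentially. It follows that the order parameter of the cavity method vanishes there.

On the finite Erdős–Rényi graph we add a diagonal noise, fixed as the size grows but arbitrarily small. A correspondingly small disk centered on the unit circle then contains linearly many eigenvalues, and all but an arbitrarily small fraction of their eigenvectors are exponentially localized.

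## 1 Introduction

The non-backtracking operator of a graph acts on functions of the directed edges by

$$(Bv)_{i\to j}=\sum_{k\in\partial i\setminus j}v_{k\to i}.$$

On the Erdős–Rényi graph $\mathcal G(n,\alpha/n)$, all its eigenvalues but one have modulus at most $\sqrt\alpha+o(1)$ with high probability [5]. High degree vertices therefore create no spurious outliers, which is the basis of its use in community detection [10].

The interior of this disk was studied with the cavity method in [15] and in section 3.1.4 of Saade's thesis [14]. On a single graph, belief propagation converged in an inner region to a non-trivial fixed point with vanishing spectral density. Direct diagonalization found a persistent tail of eigenvalues in the same region, whose eigenvectors had a large inverse participation ratio. These observations were left as a puzzle.

They are what one would expect of an Anderson localized phase. In such a phase the eigenvalues are dense, but a fixed spectral parameter almost surely resonates with none of them. We prove that $B$ behaves in this way near the unit circle.

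### 1.1 Significance and prior work

Rigorous work on $B$ at constant degree has centered on its outliers and on the radius of its bulk [5, 13]. Kawamoto [9] constructed localized eigenvectors of $B$ on graphs containing special symmetric motifs. Here nothing is planted.

For self-adjoint operators on trees, localization is known for potentials with a regular law [1, 2], and for singular disorder under radial symmetry [6]. For the adjacency matrix of the Erdős–Rényi graph, a localized phase was established in [4] for growing degree. The extreme eigenvectors at constant degree were treated in [8].

Our setting has three difficulties. The disorder is discrete, and the operator is not normal. Moreover, an eigenvector on a tree satisfies

$$|\lambda|^R|v_y|\le\sum_{y'\ \text{upstream of } y\text{ by } R \text{ steps}}|v_{y'}|,$$

so for $|\lambda|>1$ it is never summable, let alone finitely supported. We use the fractional moment method of Aizenman and Molchanov [1], but we must run it with an exponent $p\in(1,2)$. This requires the cavity messages to have a regular law in the *plane*, and that regularity has to come from the tree alone.

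Two further ideas are borrowed. The use of characteristic functions to prove absolute continuity is classical for linear branching recursions [11]. Our passage from Green functions to eigenvectors is a planar version of spectral averaging [16].

### 1.2 Assumptions and definitions

We fix $\alpha>1$ and define $\mu\in(0,1)$ by $\mu e^{-\mu}=\alpha e^{-\alpha}$. We also fix $\omega$ with $|\omega|=1$ such that

$$|\omega^{2\ell}-1|\ge c_\omega\,\ell^{-2}\qquad\text{for all }\ell\ge1, \tag{1}$$

for some $c_\omega>0$. Almost every point of the unit circle satisfies this condition. The open disk of center $\omega$ and radius $\varepsilon$ is written $\mathbb D(\omega,\varepsilon)$.

Let $\mathcal T$ be the Galton–Watson tree with Poisson($\alpha$) offspring, which is the local limit of $\mathcal G(n,\alpha/n)$. A function $v$ on its directed edges *decays exponentially* if $\sum_y e^{\kappa\,\mathrm{dist}(\mathrm{root},y)}|v_y|^2<\infty$ for some $\kappa>0$.

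The *core* of a graph is its largest subgraph of minimum degree at least 2. The *kernel* is obtained by replacing each maximal path of the core whose inner vertices have degree 2 by one edge. We write $d(y,y')$ for the least number of kernel vertices on a path joining the edges $y$ and $y'$.

## 2 Main results

### 2.1 Localization on the limiting tree

**Theorem 2.1.** *Let $\alpha>1$ and let $\omega$ satisfy (1). There is $\varepsilon>0$ such that the following holds in $U=\mathbb D(\omega,\varepsilon)\cap\{|z|>1\}$ for the non-backtracking operator of $\mathcal T$.*

*(a) Almost surely on the event that $\mathcal T$ is infinite, the eigenvalues having an exponentially decaying eigenvector are dense in $U$.*

*(b) For each fixed $z\in U$, almost surely, the equation $(z-B)g=\delta_y$ has an exponentially decaying solution for every directed edge $y$, and $z$ has no square-summable eigenvector.*

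As $\omega$ varies, the sets $U$ form an open region that accumulates at every point of the unit circle. Part (b) is the analog of the Simon–Wolff criterion [16]. It also shows that the eigenvalues in $U$ form a set of zero area. They are thus unlike those of a shift operator, which fill an open set.

### 2.2 Relation to the cavity method

The computation of [14, 15] is based on the Bethe Hessian $H(z)=(z^2-1)I-zA+D$, where $A$ and $D$ are the adjacency and degree matrices. Its order parameter approximates

$$x_j(\eta)=\eta\,\big[(HH^\dagger+\eta^2)^{-1}\big]_{jj}.$$

**Corollary 2.2.** *Let $z\in U$ and $\delta>0$. There is $K$ such that, on $\mathcal G(n,\alpha/n)$ and for every $\eta>0$,*

$$\limsup_{n\to\infty}\ \frac1n\,\mathbb E\,\#\{j:\ x_j(\eta)>K\eta\}\le\delta .$$

The order parameter therefore vanishes with the regularizer, in a region where the tree has dense point spectrum.

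### 2.3 Localization on the finite graph

Let $B_\sigma=B+\sigma\,\mathrm{diag}(\xi_y)$, where the $\xi_y$ are independent and uniform in the complex unit disk.

**Theorem 2.3.** *Let $\alpha>1$, let $\omega$ satisfy (1), let $\varepsilon>0$ be small enough, and fix $\sigma$ with $\exp(-\varepsilon^{-1/20})\le\sigma\le\varepsilon^2$. There are $p\in(1,2)$ and $\kappa>0$ with the following property. For every $\delta>0$ there is $K$ such that on $\mathcal G(n,\alpha/n)$, for $n$ large, with probability at least $1-\delta$:*

*(a) $B_\sigma$ has at least $n/K$ eigenvalues in $\mathbb D(\omega,\varepsilon)$.*

*(b) For all but a fraction $\delta$ of these eigenvalues, the unit eigenvector $v$ satisfies $\sum_{y'}e^{\kappa d(y,y')}|v_{y'}|^p\le K$ for some edge $y$.*

The bound in (b) implies $\|v\|_\infty\ge K^{-1/(2-p)}$. Hence linearly many eigenvectors have an inverse participation ratio $\sum_y|v_y|^4$ of order one. We do not prove theorem 2.3 for $\sigma=0$. Theorem 2.1 and corollary 2.2 involve no noise.

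## 3 Proofs

Unless stated otherwise, the constants $c,C>0$ depend only on $\alpha$ and $\omega$. We set $\theta=\mu^{-1/40}$, so that $\mu\theta^{20}=\sqrt\mu$. We always take $z$ close enough to $\omega$ that $\theta^{-1}\le|z|\le\theta$.

### 3.1 Reduction to the kernel

A directed kernel edge $h$ stands for a path of length $\ell_h$, and $\bar h$ is its reversal. Suppose $Bv=zv$ on the core. Let $\phi_h$ be the value of $v$ on the last edge of the path $h$, and put $s_h=z^{\ell_h}$.

At a kernel vertex $u$ of degree $d$, each edge $h$ leaving $u$ carries an outgoing amplitude $o_h=s_h\phi_h$ and an incoming amplitude $\iota_h=\phi_{\bar h}$. The eigenvalue equation reads

$$o_h+\iota_h=a_u\quad\text{for every }h\text{ leaving }u,\qquad a_u=\sum_h\iota_h. \tag{2}$$

Equivalently, $\iota=Q_uo$ with $Q_u=J/(d-1)-I$, where $J$ is the all-ones matrix. Assembling these blocks gives $\phi=QS\phi$ with $S=\mathrm{diag}(s_h)$. The matrix $Q$ is the inverse of the non-backtracking matrix of the kernel.

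A solution on the core extends to the finite trees hanging from it. It vanishes on the edges pointing to the core. On an outward edge at depth $j$, it equals $z^{-j}$ times the total incoming amplitude at the point of attachment.

### 3.2 A moment bound near the unit circle

Call a symmetric block $Q_u$ *admissible* if $\|Q_u\|_{1\to1}\le2$ and, for all $o$,

$$\|o+Q_uo\|_2^2\le3\big(\|o\|_2^2-\|Q_uo\|_2^2\big). \tag{3}$$

A direct computation shows that the following blocks are admissible:

- $J/(d-1)-I$ on $\mathbb C^d$, for $d\ge3$;
- $J/d-I$ on $\mathbb C^d$;
- any scalar $\zeta$ in the disk $\Delta=\{|\zeta+\tfrac12|\le\tfrac12\}$.

Consider a finite multigraph with edge lengths and an admissible block at each vertex. Let $r(h)=r(\bar h)$ change by at most 1 between adjacent edges, and define

$$\|\phi\|^p=\sum_he^{p\kappa r(h)}|\phi_h|^p,\qquad \mathcal N(\phi)^p=\sum_he^{p\kappa r(h)}\theta^{2p\ell_h}|\phi_h|^p .$$

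Given $\ell_0\ge2$, an edge is *short* if $\ell_h\le\ell_0$, and *long* otherwise.

**Lemma 3.1.** *There is $c_1>0$ such that the following holds with $\gamma=c_1\ell_0^{-8}$. Let $2-\gamma\le p\le2$ and $0\le\kappa\le\gamma$. Suppose $|s_h-\omega^{\ell_h}|\le\gamma/12$ on short edges. Then $(I-QS)\phi=b$ implies*

$$\|\phi\|\le12\gamma^{-1}\Big(\|b\|+\big\|(1+|s|)\,\phi\,\mathbf 1_{\rm long}\big\|\Big).$$

*Proof.* Let $S^0$ have entries $\omega^{\ell_h}$ on short edges and $\omega$ on long ones, and put $\beta=c_\omega\ell_0^{-2}$. Take $\|\phi\|_2=1$ and let $\rho=\|\phi-QS^0\phi\|_2$. By (3), the vector with entries $\phi_{\bar h}+s_h^0\phi_h$ has norm at most $\rho+\sqrt{6\rho}$.

On each edge, this vector is obtained from $\phi$ by a $2\times2$ matrix with singular values $|1\pm s^0_h|\ge\beta/2$. Hence $\rho\ge\beta^2/50$.

Since $QS^0$ is a contraction on $\ell^2$, the parallelogram law shows that $T=(I+QS^0)/2$ satisfies $\|T\|_{2\to2}\le1-c\beta^4$. Also $\|T\|_{1\to1}\le3/2$. By the Riesz–Thorin theorem, $\|T\|_{p\to p}\le1-c\beta^4/2$ when $c_1$ is small. Conjugation by the weights $e^{\kappa r}$ changes this norm by $O(\kappa)$.

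Thus, for $c_1$ small, $I-QS^0=2(I-T)$ has an inverse of norm at most $\gamma^{-1}$ for $\|\cdot\|$, while $Q$ has norm at most 6. Write $(I-QS^0)\phi=b+Q(S-S^0)\phi$ and absorb the contribution of the short edges. ∎

The next lemma uses the fact that long edges are rare.

**Lemma 3.2.** *Let the data of lemma 3.1 be random, with $\|b\|\le6$, $|s_h|\le\theta^{\ell_h}$ and $\mathbb E\|\phi\|^p<\infty$. Suppose that for every $\ell\ge1$,*

$$\mathbb E\sum_{h:\,\ell_h=\ell}e^{p\kappa r(h)}|\phi_h|^p\le\Theta\,(\mu\theta^{12})^\ell\;\mathbb E\|\phi\|^p. \tag{4}$$

*If $\Theta\gamma^{-2}\mu^{\ell_0/2}$ is smaller than a suitable constant, then $\mathbb E\,\mathcal N(\phi)^p\le C\Theta\gamma^{-2}$.*

*Proof.* Lemma 3.1 and (4) give $\mathbb E\|\phi\|^p\le C\gamma^{-2}(1+\Theta\mu^{\ell_0/2}\,\mathbb E\|\phi\|^p)$. Hence $\mathbb E\|\phi\|^p\le C\gamma^{-2}$. Now multiply (4) by $\theta^{4\ell}$ and sum over $\ell$. ∎

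### 3.3 The cavity recursion on the unit circle

In $\mathcal T$, the number of children with an infinite line of descent is Poisson($\alpha-\mu$). Conditioned to be positive, it equals 1 with probability $\mu$. The kernel below a kernel vertex is therefore a Galton–Watson tree whose offspring $k$ is Poisson($\alpha-\mu$) conditioned on $k\ge2$. Its edge lengths are independent, with $\mathbb P(\ell=j)=(1-\mu)\mu^{j-1}$. We call it the *kernel tree*.

At a vertex of this tree, let $\zeta=\iota/o$ be the ratio of the amplitudes on the edge to its parent, and let $w=1/(1+\zeta)$. Equation (2) becomes

$$w=\sum_{i=1}^kT_{z^{2\ell_i}}(w_i),\qquad T_a(w)=\frac{w}{w+a(1-w)}=\frac1{1+a\zeta}. \tag{5}$$

For a density $f$ on $\mathbb C$, put $\|f\|_*=\operatorname{ess\,sup}\,(1+|w|^2)^2f(w)$. This is the supremum of the density with respect to the spherical measure. Integration on the sphere shows that if $w$ has density $f$ and $1\le p<2$, then

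$$\mathbb E\,\frac{(1+|w|)^p}{|a_1+a_2w|^p}\le\frac{C\|f\|_*}{2-p}\,(|a_1|+|a_2|)^{-p}. \tag{6}$$

**Lemma 3.3.** *For $z=\omega$, the recursion (5) has a fixed point law $\nu$ on $\{\operatorname{Re}w\ge1\}$, with a continuous density and $\|\nu\|_*<\infty$.*

*Proof.* The half-plane $\{\operatorname{Re}w\ge1\}\cup\{\infty\}$ corresponds to $\zeta\in\Delta$. For $\zeta\in\Delta$ we have $|1+\omega^{2\ell}\zeta|\ge|1-\omega^{2\ell}|^2/4$. By (1),

$$\operatorname{Re}T_{\omega^{2\ell}}(w)\ge\tfrac12,\qquad|T_{\omega^{2\ell}}(w)|\le C\ell^4. \tag{7}$$

Since $k\ge2$, the recursion acts continuously on the laws on $\Delta$. It has a fixed point $\nu$ by the Schauder–Tychonoff theorem, and by (7) all moments of $\nu$ are finite.

We show that $\mathbb E\,e^{i\operatorname{Re}(\chi w)}$ decays faster than any power of $t=|\chi|$. The density is then Lipschitz, and the moment bounds force it to decay faster than any power.

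We use two facts about the half-plane $\mathbb H=\{\operatorname{Re}w>\frac12\}$. First, each $T=T_{\omega^{2\ell}}$ is a hyperbolic rotation about 1, so $|T'(w)|=\mathrm h(Tw)/\mathrm h(w)$ with $\mathrm h=\operatorname{Re}-\frac12$. Second, by Koebe's distortion theorem, the derivative of a univalent map of $\mathbb H$ changes by a factor $e^{O(R)}$ over a hyperbolic distance $R$.

*Step 1: rays.* Let $P=\lceil\log^2t\rceil$, and let $m=2^j$ be the smallest power of 2 above $P^a$. The constant $a$ is chosen at the end. Exponents written $P^{O(1)}$ do not depend on it.

Following the first two children of each vertex, we reach $m$ vertices $u_1,\dots,u_m$ at depth $j$. From each of them, we follow a ray of first children for $P^7+1$ steps. We realize $w$ by running (5) from independent $\nu$-samples placed one level further down.

Let $\mathcal E$ be the event that every visited vertex has at most $P$ children, all joined to it by edges of length at most $P$. Then $\mathbb P(\mathcal E^c)$ decays faster than any power of $t$. On $\mathcal E$, (7) gives $|w|\le W=CP^5$ at all visited vertices. Their values thus lie within hyperbolic distance $O(\log P)$ of 1.

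*Step 2: one edge on each ray.* On the ray $q$, let $F_i$ be the Möbius map sending the term that the $i$-th edge contributes in (5) to $w_{u_q}$. It does not depend on the lengths of the edges $i,i+1,\dots$ of the ray.

We have $F_1'=1$, and on $\mathcal E$ the ratio $|F'_{i+1}(1)/F_i'(1)|$ lies between $P^{-O(1)}$ and $P^{O(1)}$. At each vertex, the other children increase $\mathrm h$ by at least $\frac12$. The formula for $|T'|$ therefore gives

$$|F_i'(1)|\le2W\big(1-\tfrac1{2W}\big)^{i-1}.$$

Let $M=\lceil\log^3P\rceil$, and let $V_1,\dots,V_m$ be uniform integers in $[-M,M]$, independent of each other and of the tree. On the ray $q$, *select* the first edge $i$ with $|F_i'(1)|\le2^{V_q}/t$. On $\mathcal E$ there is such an $i\le P^7$; if there is none, select $i=P^7$.

Let $\mathcal F$ record everything except the selected lengths. Given $\mathcal F$ and $\mathcal E$, these lengths are independent geometric variables conditioned to be at most $P$. Write $w_{u_q}=x_q+\delta_q$, where $x_q$ is the value obtained when the selected length is 1. Then

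$$|\delta_q|\le P^{O(1)}2^{V_q}/t=t^{-1+o(1)}.$$

The lengths $1,2,3$ give three values of $\delta_q$. We claim that they form a triangle of width at least $P^{-O(1)}2^{V_q}/t$ in every direction.

Indeed, the vertex below the selected edge has $\operatorname{Re}w-1\ge P^{-O(1)}$, because of the term contributed by its first child. So its $\zeta$ satisfies $P^{-O(1)}\le|\zeta|\le1-P^{-O(1)}$. By (1), the three points $1/(1+\omega^{2\ell}\zeta)$ are $P^{-O(1)}$-separated. They lie on a hyperbolic circle of radius $O(\log P)$ about 1. Their images under $F_i$ thus form a triangle whose sides and circumradius are all within a factor $P^{O(1)}$ of $2^{V_q}/t$. This proves the claim.

*Step 3: many rays at the right scale.* The value at the root is a holomorphic function $\Phi:\mathbb H^m\to\mathbb H$ of $(w_{u_q})$. By the Schwarz lemma, it is bounded by $CW$ on the polydisk of radius $1/4$ about $x=(x_q)$.

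Let $c_q=\partial_q\Phi(x)$ and $c_q^*=\partial_q\Phi(x+\delta)$. On $\mathcal E$ we have $P^{-O(j)}\le|c_q^*|\le P^{O(j)}$ and $|c_q-c_q^*|\le t^{-1+o(1)}$.

Fix a large constant $b$, and call the ray $q$ *active* if $|c_q|2^{V_q}\in[P^{-b}/4,4P^{-b}]$. This property is $\mathcal F$-measurable. The numbers $c_q^*$ and the event $\mathcal E$ are independent of $(V_q)$. By a Chernoff bound, at least $m/(6M)$ rays are active on $\mathcal E$, except with superpolynomially small probability.

For an active ray, the phases $\operatorname{Re}(\chi c_q\delta_q)$ given by the lengths $1,2,3$ lie in $[-1,1]$. By step 2, two of them differ by at least $P^{-O(1)}$. Hence

$$\big|\mathbb E[e^{i\operatorname{Re}(\chi c_q\delta_q)}\mid\mathcal F,\mathcal E]\big|\le1-P^{-O(1)}.$$

*Step 4: conclusion.* Write $\Phi(x+\delta)=\Phi(x)+\sum_qc_q\delta_q+\mathcal R(\delta)$, so that $|\chi\mathcal R|\le t^{-1+o(1)}$. Fix an integer $K$. Expand $\mathcal R$ to order $K+1$ and the exponential to order $K$.

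By Cauchy's estimates, $e^{i\operatorname{Re}(\chi\mathcal R)}$ is then within $t^{-K}$ of a polynomial in $(\delta,\bar\delta)$. This polynomial has $t^{O_K(1)}$ monomials, each of size $t^{O_K(1)}$ and each involving at most $K(K+1)$ rays. In each monomial, the other rays factor out of the conditional expectation. The conditional characteristic function is thus at most

$$t^{-K}+t^{O_K(1)}\big(1-P^{-O(1)}\big)^{m/(6M)-K(K+1)}.$$

This is $O(t^{-K})$ if $a$ is large enough. ∎

### 3.4 The cavity recursion off the unit circle

For $|z|>1$, the half-plane $\mathbb H$ is no longer preserved, and long edges can resonate. We show that the regularity of the messages survives.

Cut the kernel tree at depth $L$, give its leaves independent $\nu$-samples, and run (5) with parameter $z$. Call $w_L(z)$ and $\zeta_L(z)$ the values at the root. Let $\nu_L$ be the density of $w_L(z)$, so that $\nu_0=\nu$.

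Give the root an extra half-edge with outgoing amplitude 1 and incoming amplitude $\zeta_L$. For fixed $z$, this almost surely determines a solution $\phi^L(z)$ of (2), recursively. A vertex with outgoing amplitude $o$ towards its parent has $a_u=o/w$. It receives $\iota_i=a_uT_{z^{2\ell_i}}(w_i)$ from its $i$-th child, and the outgoing amplitude of that child is $z^{\ell_i}\iota_i$.

This solution satisfies $(I-QS)\phi^L=b$ with admissible blocks. The block at the root is $J/k-I$, the block at a leaf is its value $\zeta\in\Delta$, and $b$ equals $1/k$ on the $k$ edges entering the root. We take $r(h)$ to be the generation of the edge $h$.

For any two solutions of (2), $\sum_h(\iota_ho_h'-\iota_h'o_h)=0$ at each vertex. Summing over the vertices gives

$$\zeta_L(z)-\zeta_L(z')=\sum_h(z^{\ell_h}-z'^{\ell_h})\,\phi^L_h(z)\,\phi^L_{\bar h}(z').$$

Write $\mathcal N_L(z)=\mathcal N(\phi^L(z))$. This identity and (2) at the root imply

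$$|\zeta_L(z)-\zeta_L(z')|\le C|z-z'|\,\mathcal N_L(z)\,\mathcal N_L(z'),\qquad|\zeta_L(z)|\le1+2\mathcal N_L(z). \tag{8}$$

**Proposition 3.4.** *There are $\Lambda$, $K_0$, $p\in(1,2)$ and $\kappa>0$ with the following property. For every $\tau>0$ there is $\varepsilon>0$ such that, for all $z\in\mathbb D(\omega,\varepsilon)$ and all $L\ge1$,*

$$\|\nu_L\|_*\le\Lambda,\qquad\|\nu_L-\nu\|_1\le\tau,\qquad\mathbb E\,\mathcal N_L(z)^p\le K_0 .$$

*Proof.* Let $g_L$ be the density of $T_{z^{2\ell}}(w_L)$ with $\ell$ geometric, so that $\nu_{L+1}=\mathbb E_k\,g_L^{*k}$. Let $g$ be the same density for $z=\omega$, and put $e_L=g_L-g$.

*Step 1: inequalities for the densities.* The map $T_{z^{2\ell}}$ multiplies $\|\cdot\|_*$ by at most $C\theta^{4\ell}$, so $\|g_L\|_*\le C\|\nu_L\|_*$. For bounded $\ell$ and $z$ near $\omega$, the point that it sends to infinity stays bounded, by (1). Splitting the sum over $\ell$, we find for every $\beta>0$ constants $R_\beta,C_\beta$ such that, for $z$ near $\omega$,

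$$\sup_{|w|\ge R_\beta}(1+|w|^2)^2g_L(w)\le C_\beta\|\nu_L\|_\infty+\beta\|\nu_L\|_* .$$

If $k$ terms sum to $w$, one of them has modulus at least $|w|/k$. Therefore

$$(1+|w|^2)^2g_L^{*k}(w)\le k^5\sup_{|w'|\ge|w|/k}(1+|w'|^2)^2g_L(w').$$

Take $\beta$ small and then $R$ large. Combine these bounds for $|w|\ge R$, and use the supremum norm for $|w|\le R$. This gives

$$\|\nu_{L+1}\|_*\le C_1\big(\|\nu_{L+1}\|_\infty+\|\nu_L\|_\infty\big)+\tfrac12\|\nu_L\|_*. \tag{9}$$

Since $k\ge2$, we also have

$$\|\nu_{L+1}\|_\infty\le\|g_L*g_L\|_\infty\le\|g\|_\infty+C_2\|e_L\|_1\|\nu_L\|_*, \tag{10}$$

$$\|\nu_{L+1}-\nu\|_1\le\mathbb E[k]\,\big(\|e_L*g\|_1+\|e_L\|_1^2\big). \tag{11}$$

To see (11), telescope $g_L^{*k}-g^{*k}$. Each of the $k$ terms contains $e_L*g$ or $e_L*(g+e_L)$ as a factor. Finally, $\|e_L\|_1\le\|\nu_L-\nu\|_1+o(1)$ as $z\to\omega$, uniformly in $L$.

We set $\Lambda_0=\|g\|_\infty+1$ and $\Lambda=\max(\|\nu\|_*,4C_1\Lambda_0)$.

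*Step 2: bounded densities give decay.* Suppose $\|\nu_j\|_*\le\Lambda$ for all $j<L$. We apply lemma 3.2 to $\phi^L$, with $p=2-\gamma$ and $\kappa=\gamma$.

First, $\mathbb E\|\phi^L\|^p<\infty$ by induction on the depth. Indeed, let $w'$ be the term contributed by one child of the root. Apply (6) to the sum of the other terms. It bounds the expectation of $(1+|w'|)^p/|w|^p$, given $k$ and the branch of that child, by $C\Lambda k^5/\gamma$.

Next, let $h$ be an edge of length $\ell$ from a vertex to its child. Let $\zeta$ be the value at the child. Condition on everything except $\ell$ and the subtree of that child.

By (2), the amplitudes at the root are linear functions of $(\iota_h,o_h)$, with coefficients that are now fixed. So $1=a_1\iota_h+a_2o_h$ for fixed $a_1,a_2$. As $o_h=z^{2\ell}\zeta\,\iota_h$, we obtain

$$\phi_{\bar h}=\frac1{a_1+a_2z^{2\ell}\zeta},\qquad\phi_h=\frac{z^\ell\zeta}{a_1+a_2z^{2\ell}\zeta}.$$

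By (6), the mean of $|\phi_h|^p+|\phi_{\bar h}|^p$ over the subtree is at most $C\Lambda\gamma^{-1}\theta^{6\ell}(|a_1|+|a_2|)^{-p}$. When $\ell=1$, the same quantity is always at least $c(|a_1|+|a_2|)^{-p}$.

The length $\ell$ is $\mu^{\ell-1}$ times as likely as the length 1. Summing over edges therefore gives (4) with $\Theta=C\Lambda/\gamma$.

Since $\gamma^{-1}$ is polynomial in $\ell_0$, we can fix $\ell_0$ so large that lemma 3.2 applies. For $z$ near $\omega$ we obtain $\mathbb E\,\mathcal N_L(z)^p\le K_0$, where $K_0$ depends only on $\alpha$ and $\omega$. At $z=\omega$ this holds for all $L$, because there $\nu_j=\nu$.

*Step 3: decay gives bounded densities.* We may assume $2C_2\tau\Lambda\le1$ and $8\,\mathbb E[k]\,\tau\le1$. We prove by induction that

$$\|\nu_L\|_\infty\le\Lambda_0,\qquad\|\nu_L\|_*\le\Lambda,\qquad\|\nu_L-\nu\|_1\le\tau .$$

This holds for $L=0$. Suppose it holds up to $L$. By step 2 and (8), $\zeta_L(z)-\zeta_L(\omega)\to0$ in probability as $z\to\omega$, at a rate independent of $L$. We can thus couple $X\sim g_L$ and $X'\sim g$ so that $X-X'\to0$ in the same sense. It follows that

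$$\|e_L*g\|_1\le\mathbb E\,\|g(\cdot-X)-g(\cdot-X')\|_1\le\frac{\tau}{2\,\mathbb E[k]}$$

for $\varepsilon$ small, independently of $L$. We may also assume $\|e_L\|_1\le2\tau$. Then (10), (9) and (11) give the three bounds at $L+1$. ∎

### 3.5 Proof of theorem 2.1

We use two standard facts. Seen from a typical kernel edge, the kernel of $\mathcal T$ consists of two independent kernel trees joined by that edge, whose length takes every value with positive probability. By the mass transport principle [3], what holds almost surely at this edge holds almost surely at every kernel edge.

Moreover, seen from a typical edge, the core is an augmented Galton–Watson tree without leaves. Simple random walk on such a tree is stationary and ergodic [12]. Events about the core that do not depend on the root therefore have probability 0 or 1 on survival.

We also note that a solution on the kernel with $\mathcal N(\phi)<\infty$ extends to an exponentially decaying function on $\mathcal T$ when $z\in U$. Lengths, and sizes of hanging trees, have exponential tails. By the Borel–Cantelli lemma, for large $r$, the paths of generation $r$ lie within distance $Cr$ of the root, and each carries at most $Cr^2$ edges together with its hanging trees. By section 3.1, the $\ell^2$ mass of generation $r$ is then at most $Cr^2e^{-2\kappa r}\mathcal N(\phi)^2$.

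*Proof of (a).* Let $f$ be the density of $\zeta$ under $\nu$. It is bounded below near some point $a$ with $0<|a|<1$. Hence there are $\tau,\rho,c_0>0$, with $\rho<|a|^2/8$, having the following property. If $f_1,f_2\ge0$ are within $2\tau$ of $f$ in $L^1$, then

$$\int f_1(x)\,f_2(y/x)\,|x|^{-2}\,d^2x\ge c_0\qquad\text{for all }y\in\mathbb D(a^2,2\rho). \tag{12}$$

Indeed, each $f_i$ is bounded below near $a$ outside a set of area $O(\tau)$. Apply proposition 3.4 with this $\tau$, and let $K=(K_0/\tau)^{1/p}$, so that $\mathbb P(\mathcal N_L(z)>K)\le\tau$. We may still decrease $\varepsilon$ without changing $K$.

Fix $z_0\in U$. The sequence $|z_0|^{-2\ell}$ decreases to 0 in steps of size $O(\varepsilon)$, and the powers of $\omega^2$ are dense in the circle. So for $\varepsilon$ small, there is $\ell\ge c/\varepsilon$ with $z_0^{-2\ell}\in\mathbb D(a^2,\rho)$. Let $V\subset U$ be a closed disk centered at $z_0$. If it is small enough, then for $z,z'\in V$,

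$$z^{-2\ell}\in\mathbb D(a^2,\rho),\qquad|z^{-2\ell}-z'^{-2\ell}|\ge\tfrac12|a|^2\ell\,|z-z'| .$$

Take two independent kernel trees, and define

$$G_L(z)=\zeta_L^{(1)}(z)\,\zeta_L^{(2)}(z)-z^{-2\ell},\qquad E_L=\{z\in V:\ \mathcal N_L^{(1)}(z),\ \mathcal N^{(2)}_L(z)\le K\}.$$

By (8), the product $\zeta_L^{(1)}\zeta_L^{(2)}$ is $C(1+K)^3$-Lipschitz on $E_L$. Since $\ell\ge c/\varepsilon$, we get $|G_L(z)-G_L(z')|\ge|z-z'|$ on $E_L$ for $\varepsilon$ small. The set

$$Z_L=\{z\in E_L:\ |G_L(z)|\le1/L\}$$

thus has area at most $4\pi/L^2$. On the other hand, by (12), each $z\in V$ belongs to $Z_L$ with probability at least $c_0\pi/L^2$ when $L$ is large. Comparing the two bounds on the expected area gives

$$\mathbb P(Z_L\ne\emptyset)\ge c_0\,\mathrm{area}(V)/4 .$$

With at least this probability, $Z_L\neq\emptyset$ for infinitely many $L$. A diagonal extraction then yields $\lambda\in V$ and solutions of (2) on the two infinite trees, with $\mathcal N\le K$ and $\lambda^{2\ell}\zeta^{(1)}\zeta^{(2)}=1$. Multiply the second solution by $\lambda^\ell\zeta^{(1)}$. The two solutions now match along an edge of length $\ell$, and form a nonzero eigenvector.

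The existence of an eigenvector with $\mathcal N<\infty$ and eigenvalue in $V$ does not depend on the root. It has positive probability, so it is almost sure on survival. Letting $V$ run over countably many disks proves (a).

*Proof of (b).* Fix $z\in U$. Apply the summation leading to (8) to $\phi^L(z)$ and $\phi^{L+1}(z)$. Only boundary terms at depth $L$ remain, so

$$|\zeta_L-\zeta_{L+1}|\le Ce^{-2\kappa L}\mathcal N_L\,\mathcal N_{L+1}.$$

Hence $\zeta_L$ converges almost surely. Its limit $\zeta$ has no atoms, because $\|\nu_L\|_*\le\Lambda$. By Fatou's lemma, a subsequence of $\phi^L$ converges to a solution on the infinite tree with $\mathcal N<\infty$.

Place a unit source on the first edge of the path from the first tree to the second. Take $x_1$ and $x_2$ times the solutions on the two sides. The matching conditions are

$$x_1+1=z^\ell\zeta^{(2)}x_2,\qquad x_2=z^\ell\zeta^{(1)}x_1 .$$

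They can be solved, since $z^{2\ell}\zeta^{(1)}\zeta^{(2)}\ne1$ almost surely.

A general source $\delta_y$ reduces to this case. Propagate it along non-backtracking walks until they enter a new kernel path. This writes $\delta_y$ as $(z-B)g^0$ plus finitely many sources of the previous type, with $g^0$ finitely supported.

Finally, suppose $Bv=zv$ with $v\in\ell^2$, and let $(z-B)g=\delta_y$. At each vertex $i$,

$$\sum_{j\in\partial i}\big[v_{j\to i}(Bg)_{i\to j}-g_{j\to i}(Bv)_{i\to j}\big]=0.$$

Sum this over a large ball. The interior terms cancel, except for the value of $v$ on the reversal of $y$. The boundary terms tend to 0 by the Cauchy–Schwarz inequality. As $y$ is arbitrary, $v=0$. ∎

### 3.6 Proof of corollary 2.2

We use the variational formula

$$x_j(\eta)=\min_m\ \big\{\eta\|m\|_2^2+\eta^{-1}\|\delta_j-Hm\|_2^2\big\}. \tag{13}$$

Call 0 the root of $\mathcal T$. By theorem 2.1(b), the equation $(z-B)v=\sum_{j\in\partial0}\delta_{0\to j}$ has an exponentially decaying solution. Define $m$ by

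$$(z^2-1)\,m_i=\mathbf 1(i=0)+\sum_{k\in\partial i}v_{k\to i}.$$

Then $(z^2-1)m_i=zv_{i\to j}+v_{j\to i}$ for each neighbor $j$ of $i$. So $m$ decays exponentially, and $v_{j\to i}=zm_j-m_i$. Summing over $j$ gives $Hm=\delta_0$.

The degrees at distance $R$ are almost surely $O(R)$. The restriction $m^R$ of $m$ to the ball of radius $R$ therefore satisfies $\|\delta_0-Hm^R\|_2\to0$. Choose $K$ with $\mathbb P(\|m\|_2^2\ge K)<\delta$. For $R$ large, the minimum in (13) over vectors supported in this ball is at most $K\eta$ with probability at least $1-\delta$. This restricted minimum is a local function of the graph, so local convergence concludes the proof. ∎

### 3.7 Proof of theorem 2.3

Tree components only give eigenvalues of modulus at most $\sigma$, and unicyclic components contain $o(n)$ edges with high probability. For the giant component, we use theorem 1 of Ding, Lubetzky and Peres [7]. It states that events of vanishing probability in the following model also have vanishing probability for the giant component.

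1. Draw $n$ independent Poisson variables, with a common Gaussian parameter of mean $\alpha-\mu$ and variance $1/n$. Keep those that are at least 3, conditioned to have an even sum. The kernel is a random multigraph with these degrees.
2. Replace its edges by paths with independent geometric lengths, as in section 3.3.
3. Attach an independent Poisson($\mu$) Galton–Watson tree to each vertex.

We show that $n$ divided by the number of eigenvalues in the disk is tight. We also show that, for each $\delta$, the least $K$ for which the bound in (b) fails for at most $\delta n$ eigenvalues is tight. Tightness transfers to the giant component, so we may work in the model.

Put $z_y=z-\sigma\xi_y$, $s_h=\prod_{y\in h}z_y$ and $R(z)=(z-B_\sigma)^{-1}$, for $|z-\omega|\le\varepsilon$. The matrix $z-B_\sigma$ reduces on the kernel to $\mathsf M=S-Q^{-1}$. We take $\ell_0=\lfloor\varepsilon^{-1/10}\rfloor$, $\kappa=\gamma$, $p=2-\gamma$ and $p'=2-\gamma/2$. On short edges, $|s_h-\omega^{\ell_h}|\le C\ell_0\varepsilon\le\gamma/12$.

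*Step 1: the resolvent.* Let $q\in\{p,p'\}$. Fix any kernel of minimum degree 3 and a directed edge $x$ of it, and let $r$ be the distance between edges, measured from $x$. The column $\phi=\mathsf M^{-1}\delta_x$ solves $(I-QS)\phi=-Q\delta_x$.

Fix an edge $h$, and condition on the variables of all the other edges. By Cramer's rule, each entry of $\phi$ is a ratio $F_1/F_0$ of polynomials of degree at most one in each of $s_h$ and $s_{\bar h}$. Given $\ell_h=\ell$, these two variables are independent, are bounded by $\theta^\ell$, and have densities at most $\sigma^{-2}\theta^{2\ell}$. Such a variable satisfies

$$\mathbb E|a_1+a_2s|^{-q}\le C\gamma^{-1}\sigma^{-2}\theta^{4\ell}(|a_1|+|a_2|)^{-q}.$$

Let $\|F\|$ be the sum of the moduli of the coefficients of $F$. Applying the last bound twice gives

$$\mathbb E|F_1/F_0|^q\le C\gamma^{-2}\sigma^{-4}\theta^{12\ell}\,(\|F_1\|/\|F_0\|)^q .$$

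When $\ell=1$, the same expectation is at least $c\sigma^4(\|F_1\|/\|F_0\|)^q$. Hence every entry $\phi_{h'}$ satisfies

$$\mathbb E\big[|\phi_{h'}|^q\mid\ell_h=\ell\big]\le C\gamma^{-2}\sigma^{-8}\theta^{12\ell}\;\mathbb E\big[|\phi_{h'}|^q\mid\ell_h=1\big]. \tag{14}$$

The same upper bound, applied to all variables in turn, shows that $\mathbb E\|\phi\|^q<\infty$. So (4) holds with $\Theta=C\gamma^{-2}\sigma^{-8}$. Since $\sigma\ge\exp(-\varepsilon^{-1/20})$, lemma 3.2 applies for small $\varepsilon$.

From now on, $C'$ denotes constants that may also depend on $\varepsilon$ and $\sigma$. Uniformly in the kernel and in $x$, we have shown that

$$\mathbb E\,\mathcal N(\phi)^q\le C'. \tag{15}$$

Let $y$ be an edge of the path $x$. On the last edges of the paths, $R\delta_y$ equals $\phi$ times a factor of modulus at most $\theta^{\ell_x}$. Its other entries follow as in section 3.1. Averaging over the hanging trees, the sum $\sum_{y'}e^{\kappa d(y,y')}|R_{y'y}|^q$ is at most $C\theta^{4\ell_x}(1+\mathcal N(\phi)^q)$. Using (14) with $h=x$, then (15) and $\mu\theta^{20}<1$, we get

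$$\mathbb E\sum_{y\in\rm core}\ \sum_{y'}e^{\kappa d(y,y')}|R_{y'y}(z)|^q\le C'n . \tag{16}$$

*Step 2: spectral averaging.* The spectrum of $B_\sigma$ is almost surely simple. For an eigenvalue $\lambda\in\mathbb D(\omega,\varepsilon)$ with unit eigenvector $v$, set

$$\pi_y=\frac{\partial\lambda}{\partial(\sigma\xi_y)},\qquad m(y)=\frac{|v_y|^p}{\|v\|_p^p},\qquad\varrho_y=\frac{|\pi_y|^2}{m(y)},$$

with $\varrho_y=0$ when $\pi_y=0$. We have $\sum_y\pi_y=1$, and $\pi_y=0$ when $y$ is outside the core or $v_y=0$. By the Cauchy–Schwarz inequality, $\sum_y\varrho_y\ge1$.

Fix $y$, and condition on everything except $\xi_y$. Unless it vanishes identically, $R_{yy}(z)$ equals $1/(\psi(z)-\sigma\xi_y)$ for a rational function $\psi$. The eigenvalues with $\pi_y\neq0$ are solutions of $\psi(\lambda)=\sigma\xi_y$, and $\pi_y=1/\psi'(\lambda)$.

The vector $R_{\cdot y}(z)/R_{yy}(z)$ does not depend on $\xi_y$, and it equals $v/v_y$ at $z=\lambda$. Where $|\psi(z)|\le\sigma$, we have $|R_{yy}(z)|\ge1/(2\sigma)$. The change of variables $\sigma\xi_y=\psi(z)$ thus gives, for any $F\ge0$ depending only on the graph,

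$$\mathbb E_\xi\sum_\lambda\varrho_y\sum_{y'}F(y')\,m(y')\le C'\int_{\mathbb D(\omega,\varepsilon)}\mathbb E_\xi\sum_{y'}F(y')\,|R_{y'y}(z)|^p\,d^2z . \tag{17}$$

*Step 3: proof of (b).* Let $I_y=\sum_{y'}e^{\kappa d(y,y')}m(y')$ and $\mathcal B_y=\{y':e^{\kappa d(y,y')}\le2K_1\}$. Call $y$ a *center* of $\lambda$ if $I_y\le K_1$ and $|\mathcal B_y|\le K_2$.

The bound $I_y\le K_1$ implies $m(\mathcal B_y)\ge\frac12$. So if $\lambda$ has a center, then $\|v\|_p^p\le2K_2$, and the bound in (b) holds with $K=2K_1K_2$. If $\lambda$ has no center, then

$$1\le\sum_y\varrho_y\le K_1^{-1}\sum_y\varrho_yI_y+2\sum_{y:\,|\mathcal B_y|>K_2}\varrho_y\,m(\mathcal B_y).$$

Degrees, lengths and sizes of hanging trees have bounded moments of all orders. Hence $\mathbb E\sum_y|\mathcal B_y|^2\le C'(K_1)\,n$. Sum the last display over $\lambda$, and apply (17) and (16). For the second term, use Hölder's inequality and the exponent $p'$. The expected number of eigenvalues without a center is at most

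$$C'n/K_1+C'(K_1)\,n\,K_2^{-(1-p/p')}.$$

Taking $K_1$ and then $K_2$ large makes this an arbitrarily small multiple of $n$. Together with (a), this proves (b).

*Step 4: proof of (a).* Let $\Pi=\frac1{2\pi i}\oint_{|z-\omega|=\varepsilon}R(z)\,dz$. Its rank is the number of eigenvalues in the disk.

With high probability, linearly many kernel edges join two distinct vertices of degree 4. Let $x$ be such an edge, conditioned to have length $\ell$, and let $y$ be the first edge of its path. Differentiating the determinant in $z_y$ gives $R_{yy}=z_y^{-1}s_x(\mathsf M^{-1})_{xx}$. We let $\ell\to\infty$. The following limits are uniform in the kernel.

- If $|z|<1-2\sigma$, then $\|\mathsf M^{-1}\|_{2\to2}\le1/\sigma$ and $s_x\to0$. So $R_{yy}\to0$.
- If $|z|>1+2\sigma$, write the block of $\mathsf M^{-1}$ on $\{x,\bar x\}$ as $(\mathrm{diag}(s_x,s_{\bar x})-\Gamma)^{-1}$. Each entry of $\Gamma$ is a sum of nine entries of the inverse matrix for the kernel with this edge deleted. That kernel still has minimum degree 3, so $\Gamma$ is tight by (15). Hence $R_{yy}-1/z_y\to0$ in probability.
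- On the two remaining arcs, of total length $O(\sigma)$, write $(\mathsf M^{-1})_{xx}=1/(s_x-s^*)$ with $s^*\in\mathbb C\cup\{\infty\}$ independent of $s_x$. By the central limit theorem for $\log|s_x|$, we have $|s_x/(s_x-s^*)|\le2$ with probability tending to 1.

Averaging over $\xi_y$ alone gives $\mathbb E|R_{yy}|^p\le C'$, so these limits can be integrated along the contour. The integral of $1/z_y$ over the outer arc has modulus $2\varepsilon+O(\varepsilon^2)$. As $\sigma\le\varepsilon^2$, we conclude that $|\Pi_{yy}|\ge\varepsilon/4$ with probability tending to 1 as $\ell\to\infty$.

Now fix $\ell$ large. With high probability, linearly many of the edges $x$ have length $\ell$. By (16), $\mathbb E\sum_{y\in\rm core}\|\Pi\delta_y\|_2\le C'n$. So there is $K_3$ such that, with probability at least $1-\delta$, half of the corresponding edges $y$ satisfy both $|\Pi_{yy}|\ge\varepsilon/4$ and $\|\Pi\delta_y\|_2\le K_3$.

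The orthogonal projector onto the range of $\Pi$ has diagonal entry at least $|\Pi_{yy}|^2/\|\Pi\delta_y\|_2^2$ at $y$. Its trace, which is the rank of $\Pi$, is therefore at least a constant times $n$. ∎

## 4 Conclusion

We have shown that the non-backtracking operator of the Poisson Galton–Watson tree has a localized region near the unit circle, at every mean degree above 1. The proof also identifies a mechanism. Branching vertices damp the amplitudes, rare long paths act as resonators, and the branching itself makes the cavity messages regular enough to keep the resonators apart.

Three questions remain open. The first is to remove the noise from theorem 2.3. The second is whether the eigenvectors of theorem 2.1 account for the whole spectral density in $U$. The third is to find how far the localized region extends towards the circle of radius $\sqrt\alpha$.
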